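# Minimax functional relative error regression under left truncation and right censoring, without a support gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boucetta, Guessoum and Ould-Said obtained a uniform almost sure rate for relative error regression with a functional covariate and a left truncated, right censored response. Their setting keeps the probability of observing a lifetime away from zero. We remove this restriction and their entropy conditions, require only one inverse moment of order $p>2$, and let the regression operator approach zero. We determine the pointwise and uniform minimax rates up to constants, for general truncation laws, censoring laws and small ball functions. Suppose that the truncation law behaves like $y^\lambda$ at zero, the censoring tail like $y^{-\mu}$, and small balls have mass of order $h^D$. The uniform rate for a $k$-Hölder operator is then $(\log n/n)^{k/(\kappa k+D)}$, where $\kappa=\max\{2,\lambda,(p+\lambda)/(p-2),\mu\}$. One estimator attains it without knowing $p$ or the truncation, censoring and covariate laws.

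**Keywords:** Functional regression · Left truncation · Minimax rate · Relative error · Right censoring.

## 1 Introduction

In many survival studies the explanatory variable is a curve. Following Ferraty and Vieu (2006), we model it as a random element $X$ of a semi-metric space $(\mathcal F,d)$. The best predictor of a lifetime $Y>0$ for the squared relative error is (Park and Stefanski, 1998)
$$r(x)=\frac{r_1(x)}{r_2(x)},\qquad r_\ell(x)=\mathbb E[Y^{-\ell}\mid X=x].$$
Kernel estimators of $r$ were studied by Jones et al. (2008) for real covariates and by Demongeot et al. (2016) for functional ones. Truncated responses are treated by Altendji et al. (2018) and Bouhadjera et al. (2023), and censored responses by Fetitah et al. (2020).

The closest work is Boucetta, Guessoum and Ould-Said (2023), hereafter BGO. For left truncated and right censored (LTRC) data, their Theorem 2 bounds the uniform error on a set $\mathcal S$ by
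$$O(h^{k_1})+O(h^{k_2})+O\left(\sqrt{\frac{\psi_{\mathcal S}(\log n/n)}{n\phi(h)}}\right)\quad\text{a.s.}\tag{1}$$
Here $k_\ell$ is the Hölder order of $r_\ell$, $\phi$ is the small ball function and $\psi_{\mathcal S}$ is Kolmogorov's entropy. They assume inverse moments of all orders, and a gap between the left endpoints of the truncation and lifetime supports.

The gap excludes the common situation in which both variables start at zero, such as length-biased sampling. This matters for relative error, which gives most weight to the short lifetimes that truncation removes. Without covariates, root-$n$ theory survives the loss of the gap under integrability conditions (Woodroofe, 1985; Stute and Wang, 2008). Unbounded inverse weights and vanishing design densities are known to slow down estimation in other models (Khan and Tamer, 2010; Gaïffas, 2005). We know of no minimax result for the present problem.

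Our aim is to find the best possible rate with or without the gap. We use a modification of the BGO estimator. In their setting it replaces the entropy in (1) by $\log n$, under weaker assumptions. Without the gap, left truncation creates two further regimes, and we prove matching lower bounds in all cases.

Section 2 describes the model and Section 3 the estimator. Sections 4 and 5 state the pointwise and uniform results. Section 6 works out examples, and Section 7 contains the proofs.

## 2 LTRC model

Let $(X,Y)$, the truncation time $T\in\mathbb R$ and the censoring time $S>0$ be independent. The distribution functions $F,L,G$ of $Y,T,S$ are continuous, and a bar denotes a survival function. Put
$$Z=Y\wedge S,\qquad \delta=1\{Y\le S\},\qquad \bar H=\bar F\bar G,\qquad \alpha=\mathbb P(T\le Z)>0 .$$
We observe $n$ independent copies of $(X,Z,T,\delta)$ under $\mathbf P=\mathbb P(\cdot\mid T\le Z)$, with expectation $\mathbf E$. A lifetime equal to $y$ is recorded uncensored with probability
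$$w(y)=L(y)\bar G(y).$$

Let $J$ be an interval, closed in $(0,\infty)$, that contains $1$ and all values of $Y$. The main case is $J=(0,\infty)$, and compact intervals cover the setting of BGO.

The semi-metric satisfies the triangle inequality, and $B(x,h)$ denotes a closed ball. Fix a nonempty totally bounded set $\mathcal S\subset\mathcal F$ and write $\|f\|=\sup_{\mathcal S}|f|$. A set is $h$-separated if its points are at mutual distances greater than $h$. Let $N(h)$ be the largest size of an $h$-separated subset of $\mathcal S$, and put $\psi(h)=1+\log N(h)$.

## 3 Construction of the estimator

The construction uses the constants $M\ge1$ and $k>0$ of the assumptions in Section 4. Numerical constants are not optimized.

**One block.** Take a sample of size $m$ and a ball $B$. Let $R(y)=\#\{i:T_i\le y\le Z_i\}$, and let $Z_B$ be the smallest uncensored time with covariate in $B$. Define
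$$\tilde r_B=\frac{\sum_{X_i\in B}W_iZ_i^{-1}}{\sum_{X_i\in B}W_iZ_i^{-2}},\qquad W_i=\frac{\delta_i}{R(Z_i)}\prod_{j:\,Z_B\le Z_j<Z_i}\Big(1-\frac{\delta_j}{R(Z_j)}\Big),$$
with $\tilde r_B=0$ if there is no such time. The risk set and the product use the whole block. When the risk set does not empty between observations, this is the BGO estimator with the uniform kernel.

Let $n_B=\#\{i:X_i\in B\}$ and
$$\hat y_B=\inf\big\{y:\ \#\{i:X_i\in B,\ \delta_i=1,\ Z_i\le y\}\ge n_B/(2M)\big\},\qquad\inf\emptyset=\infty .$$
To protect against balls that truncation has nearly emptied, we use
$$\check r_B=1\{n_B\ge40M\}\,\min\{\tilde r_B,\ 40M\hat y_B,\ 1\}.$$

**Median over blocks.** For an integer $1\le t\le n$, form $t$ disjoint blocks of size $m=\lfloor n/t\rfloor$. Let $\bar r_{h,t}(x)$ be a median of the $t$ values of $\check r_{B(x,h)}$. Fix a maximal $2h$-separated subset of $\mathcal S$ and set $\hat r_{h,t}(x)=\bar r_{h,t}(z)$, where $z$ is a point of this subset nearest to $x$.

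**Choice of the bandwidth.** Put $t_n=\lceil32\log n\rceil$, $A=81\cdot2^kM^3$ and $h_j=2^{-j}$ for $0\le j\le n$. Let $I_j(x)$ be the closed interval with centre $\hat r_{h_j,t_n}(x)$ and radius $2Ah_j^k$. Let $\hat\jmath$ be the largest $j$ for which $I_0(x)\cap\dots\cap I_j(x)\neq\emptyset$. The final estimator $\hat r_n(x)$ is the centre of $I_{\hat\jmath}(x)$.

**Remark 1.** Ben-Hamou and Guyader (2023) study medians of local averages for complete data with finite variance, including uniform bounds and resistance to outliers. The bandwidth rule is a variant of the interval intersection method (Lepski, 1990; Goldenshluger and Nemirovski, 1997).

## 4 Pointwise almost sure convergence

Fix $k>0$, $p>2$ and $M\ge1$. In (H2), (H3) and (H5), the points $x,x'$ range over $\bigcup_{z\in\mathcal S}B(z,1)$.

**(H1)** $\mathbb P(X\in B(x,h))\ge\phi(h)>0$ for $x\in\mathcal S$ and $0<h\le1$, with $\phi$ nondecreasing.

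**(H2)** $0<r(x)\le1$ and $|r(x)-r(x')|\le M\,d(x,x')^k$.

**(H3)** $\mathbb E[(r(x)/Y)^p\mid X=x]\le M$ and $\mathbb E[(r(x)/Y)^2\mid X=x]\ge1/M$.

**(H4)** $w>0$ on $J$, and $w(1)\ge1/M$.

**(H5)** $\mathbf P(\delta=1,\ Z\le Mr(x)\mid X=x)\ge1/M$.

**Remark 2.** The bound $r\le1$ fixes the unit of time. No smoothness is required of $r_1$ or $r_2$. Assumption (H3) is scale invariant, like the loss, and allows $r$ to be arbitrarily small. Assumption (H5) says that a fixed share of the *sampled* individuals is seen to fail by a multiple of $r(x)$. Proposition 1 shows that it cannot be dropped.

The rates depend on $L$, $G$ and $p$ through one function. For $0<\Delta\le1$, let $V(\Delta)=\max\{V_-(\Delta),V_+(\Delta)\}$, where
$$V_-(\Delta)=\sup_{\substack{0<s,u\le1,\ su\in J\\ su^{p-2}\ge\Delta}}\frac{s^2u^{p-4}}{w(su)},\qquad V_+(\Delta)=\sup_{y\in J\cap[1,1/\Delta]}\frac1{y^2w(y)}.\tag{2}$$
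Here $s$ stands for the local size of $r$, and $su$ for a short lifetime. Define
$$\omega(v)=\inf\{\Delta\in(0,1]:\ vV(\Delta)\le\Delta^2\},$$
with $\omega(v)=1$ if the set is empty. The function $V$ is finite, nonincreasing and at least $1$. Hence $\omega$ is nondecreasing, $\omega(0+)=0$, and
$$\omega(v)\ge1\wedge\sqrt v,\qquad\omega(cv)\le\sqrt c\,\omega(v)\quad(c\ge1).\tag{3}$$

**Theorem 1.** *Under (H1)–(H5) there is $C=C(p,M)\geq 1$ such that, for all $x\in\mathcal S$, $0<h\le1$ and $1\le t\le n$,*
$$\mathbf P\left(|\bar r_{h,t}(x)-r(x)|>80M^3(2h)^k+C\,\omega\Big(\frac t{n\phi(h)}\Big)\right)\le e^{-t/8}.$$
*This remains true if up to $t/8$ observations are altered arbitrarily. In particular, for any bandwidth sequence $h$ in $(0,1]$,*
$$|\bar r_{h,t_n}(x)-r(x)|=O(h^k)+O\left(\omega\Big(\frac{\log n}{n\phi(h)}\Big)\right)\quad a.s.$$

## 5 Uniform almost sure convergence

The uniform upper bound needs no further assumption. Define
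$$\Delta_n=\inf\{\Delta\in(0,1]:\ n\phi(\Delta^{1/k})\Delta^2\ge V(\Delta)\,\psi(\Delta^{1/k})\},\tag{4}$$
and define $\Delta_n^*$ in the same way with $\log n$ in place of $\psi(\Delta^{1/k})$. For large $n$ both are positive, and both tend to zero. If the inequality in (4) holds for some $\Delta$, it holds for all larger ones.

**Theorem 2.** *Assume (H1)–(H5).*

*(a) For any bandwidth sequence $h$ in $(0,1]$,*
$$\|\hat r_{h,t_n}-r\|=O(h^k)+O\left(\omega\Big(\frac{\log n}{n\phi(h)}\Big)\right)\quad a.s.$$

*(b) There is $C'=C'(k,p,M)$ such that $\mathbf P(\|\hat r_n-r\|>C'\Delta_n^*)\le2n^{-2}$ for all $n\ge n_0(k,p,M,\phi,V)$. Hence $\|\hat r_n-r\|=O(\Delta_n^*)$ a.s.*

For optimality we also use an upper small ball bound, as BGO do.

**(H6)** $\mathbb P(X\in B(x,h))\le C_1\phi(h)$ for $x\in\mathcal S$ and $h\le1$, and $\phi(0+)=0$. Moreover $k\le1$ and $J\supset[1/4,1]$.

Fix $L$, $G$ and the law of $X$. Let $\mathcal P$ be the class of continuous conditional laws of $Y$ on $J$ that satisfy (H2), (H3) and (H5). The minimax error is
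$$\mathcal R_n=\inf\Big\{\epsilon>0:\ \text{some estimator }\hat r\text{ satisfies }\sup_{\mathcal P}\mathbf P(\|\hat r-r\|>\epsilon)\le\tfrac1{10}\Big\}.$$
The estimator in this definition may use $L$, $G$ and the law of $X$.

**Theorem 3.** *Under (H1), (H4) and (H6), for every sufficiently large $M$,*
$$\mathcal R_n\asymp\Delta_n\qquad(n\to\infty).$$

**Remark 3.** No logarithmic factor is lost, and no regular variation or doubling condition is imposed on $L$, $G$ or $\phi$. Taking $\mathcal S=\{x\}$ gives the pointwise minimax rate.

## 6 Study of examples

### 6.1 The setting with a support gap

BGO assume that $L$ is positive at the left endpoint of the support of $Z$. Their proof controls the weights on a bounded interval only, so we read their theorem with $Y\le b$ and $\bar G(b)>0$. We also read their moment condition as holding near $\mathcal S$, where their proof uses it. After a change of units, their setting is contained in that of the next result.

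**Corollary 1.** *Suppose that $J\subset(0,1]$, $\inf_Jw>0$ and (H1) holds. Suppose also that, within distance $1$ of $\mathcal S$, the operator $r$ is $k$-Hölder and $\mathbb E[Y^{-4}\mid X=x]$ is bounded. Then, for $M$ large enough,*
$$\|\hat r_{h,t_n}-r\|=O(h^k)+O\left(\sqrt{\frac{\log n}{n\phi(h)}}\right)\quad a.s.$$

**Remark 4.** This bound is never worse than (1). The assumptions of BGO allow $k=k_1\wedge k_2$, and their summability condition on the entropy forces $\psi_{\mathcal S}(\log n/n)\ge c\log n$. If $\psi_{\mathcal S}(\epsilon)$ grows like a power of $1/\epsilon$, the stochastic term improves by a power of $n$.

### 6.2 Rates without a gap

**Corollary 2.** *In Theorem 3, let $J=(0,\infty)$, $L(y)\asymp y^\lambda$ on $(0,1]$, $\bar G(y)\asymp y^{-\mu}$ on $[1,\infty)$ and $\phi(h)\asymp h^D$, where $\lambda,\mu,D>0$. Put*
$$\kappa=\max\Big\{2,\ \lambda,\ \frac{p+\lambda}{p-2},\ \mu\Big\}.$$
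*If $N(h)\ge h^{-c}$ for some $c>0$ and all small $h$, then*
$$\mathcal R_n\asymp\Delta_n^*\asymp(\log n/n)^{k/(\kappa k+D)},$$
*so $\hat r_n$ is rate optimal. If $\mathcal S$ is a single point, then $\mathcal R_n\asymp n^{-k/(\kappa k+D)}$.*

Thus the classical exponent $k/(2k+D)$ holds if and only if $\lambda\le2$, $p\ge4+\lambda$ and $\mu\le2$. When entry times have a positive density at zero ($\lambda=1$), it requires five inverse moments.

Two of the four regimes come from truncation.

- The term $(p+\lambda)/(p-2)$ is due to rare short lifetimes, which change $r$ but are seldom sampled.
- The term $\lambda$ arises because the sampled design depends on $r$: regions where $r$ is small contribute few observations. It is present even when $Y/r(X)$ is bounded above and below.

The theorems also cover infinite-dimensional designs. Suppose that $\log(1/\phi(h))\asymp h^{-D}$ and $\log(1/L(y))\asymp y^{-\lambda}$ near zero, and $\log(1/\bar G(y))\asymp y^\mu$ near infinity. Brownian motion, with the uniform norm and $\mathcal S$ its Cameron–Martin unit ball, has $D=2$. For $J=(0,\infty)$, the smallest value of $su$ in (2) is $\Delta\wedge\Delta^{1/(p-2)}$. Taking logarithms in (4) and using $N(2h)\le1/\phi(h)$ gives
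$$\mathcal R_n\asymp\Delta_n^*\asymp(\log n)^{-1/\max\{D/k,\ \lambda,\ \lambda/(p-2),\ \mu\}}.$$

### 6.3 Effect of rare long lifetimes

Truncation can turn a negligible group of long survivors into almost the whole sample. The next result gives the exact moment order that prevents this.

**Proposition 1.** *In the setting of Corollary 2, fix $q>0$ and replace (H5) in the definition of $\mathcal P$ by*
$$\mathbb E\big[\{(Y\wedge1)/r(x)\}^q\mid X=x\big]\le M.\tag{5}$$
*Let $M$ be large enough. If $q\ge\lambda$, the minimax rates are unchanged. If $q<\lambda$, then $\mathcal R_n\ge1/3$ for every $n$.*

## 7 Proofs

### Proof of Theorem 1

The proof rests on a bound for one block, Lemma 4, which follows from Lemmas 1–3. In these lemmas the sample has size $m$, $m'=m/\alpha\ge m$, and $\nu$ is the law of $(X,Y)$ under $\mathbb P$. Constants $C$ depend only on $p$ and $M$.

By independence, the uncensored pairs $(X_i,Z_i)$ have mean measure $m'w\,d\nu$. For $y\le z$, the mean of $\#\{i:T_i\le y,\ Z_i\ge z\}$ is $m'L(y)\bar H(z)$. By (H4), both $L(1)$ and $\bar G(1)$ are at least $1/M$.

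**Lemma 1.** *Let $0\le a\le b$ and $\Lambda=m'L(a)\bar H(b)>0$. With probability at least $1-16/\Lambda$,*
$$R(y)\ge m'w(y)\bar F(y)/8\qquad\text{for all }y\in[a,b].\tag{6}$$

*Proof.* For integers $i,j\ge0$, let $a_i$ be the smallest point of $[a,b]$ with $L(a_i)=2^iL(a)$, and $b_j$ the largest with $\bar H(b_j)=2^j\bar H(b)$, when these exist. If $a_i\le b_j$, the number of observations with $T\le a_i$ and $Z\ge b_j$ is binomial with mean $2^{i+j}\Lambda$. By Chebyshev's inequality, it is below half its mean with probability at most $4/(2^{i+j}\Lambda)$. These probabilities sum to at most $16/\Lambda$.

Given $y$, take $i$ and $j$ maximal with $2^iL(a)\le L(y)$ and $2^j\bar H(b)\le\bar H(y)$. Then $a_i\le y\le b_j$. Outside the exceptional event, $R(y)\ge2^{i+j-1}\Lambda\ge m'L(y)\bar H(y)/8$. ∎

For $a,b$ as in Lemma 1, put
$$Q(y)=\bar F(a)\prod_{a<Z_j\le y}\Big(1-\frac{\delta_j}{R(Z_j)}\Big),\qquad U=\frac Q{\bar F},\qquad\hat\nu f=\sum_{Z_i>a}\frac{\delta_iQ(Z_i-)}{R(Z_i)}f(X_i,Z_i).$$
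Let $\Omega$ be the event that (6) holds and $U\le100$ on $[a,b]$. The next lemma uses the classical martingale representation of product-limit integrals (Aalen and Johansen, 1978; Keiding and Gill, 1990; Akritas, 2000).

**Lemma 2.** *We have $\mathbf P(\Omega)\ge\mathbf P((6)\text{ holds})-0.01$. Let $f$ be bounded and vanish outside $\mathcal F\times(a,b]$, and put $\Gamma(y)=\nu(f;\,Y>y)$. Then*
$$\mathbf E[1_\Omega(\hat\nu f-\nu f)^2]\le2\cdot10^5\left(\int\frac{f^2}{m'w}\,d\nu+\int_a^b\frac{\Gamma^2}{m'w\bar F^2}\,dF\right).\tag{7}$$
*For every $f\ge0$ that vanishes outside $\mathcal F\times(a,b]$, we also have $\mathbf E[1_\Omega\hat\nu f]\le100\,\nu f$.*

*Proof.* Use the filtration that reveals all $(T_i,S_i)$ at time zero and reveals $(X_i,Y_i)$ at time $Y_i$. Under $\mathbf P$, given $(T_i,S_i)$, the pair $(X_i,Y_i)$ has law $\nu(\cdot\mid Y\ge T_i)$. So the counting measure of the uncensored pairs has compensator $R(y)\nu(dx,dy)/\bar F(y)$, which is continuous in time. Let $\mathcal M$ be the compensated measure.

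The solution of
$$d\tilde U=-\tilde U_-1\{R>0\}R^{-1}\mathcal M(\mathcal F,dy),\qquad\tilde U(a)=1,$$
is a nonnegative local martingale. It equals $U$ on $[a,b]$ when (6) holds. The maximal inequality for nonnegative supermartingales gives the first claim.

Integration by parts gives $\int_a^b\Gamma\,dU=\int U_-f\,d\nu-\nu f$. Hence, on $\Omega$,
$$\hat\nu f-\nu f=\int_{\mathcal F\times(a,b]}I\,\frac{U_-}R\,(\bar Ff-\Gamma)\,d\mathcal M,\qquad I=1\{R\ge m'w\bar F/8,\ U_-\le100\}.$$
The integrand is bounded and predictable. The second moment of the integral is therefore
$$\mathbf E\int_{\mathcal F\times(a,b]} I\,\frac{U_-^2}{R\bar F}(\bar Ff-\Gamma)^2d\nu\le8\cdot10^4\int_{\mathcal F\times(a,b]}\frac{(f-\Gamma/\bar F)^2}{m'w}\,d\nu ,$$
which proves (7). For $f\ge0$, compensation gives $\mathbf E[1_\Omega\hat\nu f]\le\mathbf E\int IU_-f\,d\nu\le100\,\nu f$. ∎

Now fix $B=B(x,h)$ with $x\in\mathcal S$ and $h\le1$. Put $\beta=\mathbb P(X\in B)$, $r_-=\inf_Br$ and $r_+=\sup_Br$. Write $\mathbb P_B$ and $\mathbb E_B$ for conditioning on $X\in B$.

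**Lemma 3.** *There is $\eta_0=\eta_0(p,M)\in(0,1)$ with the following property. Suppose that*
$$r_+\le2r_-,\qquad0<\Delta\le\eta_0r_-,\qquad V(\Delta)\le m\beta\Delta^2 .$$
*Then $\theta=\mathbb E_BY^{-1}/\mathbb E_BY^{-2}$ lies in $[r_-,r_+]$, and $\mathbf P(|\tilde r_B-\theta|\le C\Delta)\ge0.95$.*

*Proof.* **Step 1: moments and observation probabilities.** The number $\theta$ is a weighted mean of $r$ over $B$, and also a weighted mean of $Y$. So $\theta\in[r_-,r_+]\cap J$. By (H3) and the Cauchy–Schwarz inequality,
$$\frac1{4M}\le\mathbb E_B(\theta/Y)=\mathbb E_B(\theta/Y)^2\le1,\qquad\mathbb E_B(\theta/Y)^p\le2^pM.\tag{8}$$
Consequently, for $u>0$,
$$\mathbb P_B(Y\le u\theta)\le u^2,\qquad\mathbb E_B[(\theta/Y)^2;\,Y\le u\theta]\le Cu^{p-2}.\tag{9}$$

From now on write $u=y/\theta$, and put
$$\eta=\Delta/\theta\le\eta_0,\qquad y_-=\max\{\theta\eta^{1/(p-2)},\inf J\},\qquad y_0=\max\{\theta/2,\inf J\}.$$
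For small $\eta_0$ we have $y_-\le y_0\le\theta$. By (9) and the continuity of $F$, $\mathbb P_B(Y>y_0)\ge1/2$. Thus $\bar F(y_0)\ge\beta/2$.

Let $f_\ell=1_Bu^{-\ell}$, $g=f_1-f_2$ and $\Phi(y)=\max(u^{-1},u^{-2})$. Then $\nu g=0$, and both $|g|$ and $f_2$ are at most $1_B\Phi$. We claim that
$$\frac{\Phi(y)^2}{m'w(y)}\le\beta\eta^2\max(1,u^{-p})\qquad\text{for }y\in J\cap[y_-,1/\Delta].\tag{10}$$
This follows from $V(\Delta)\le m\beta\Delta^2$. For $y\le\theta$, use the pair $(\theta,u)$ in $V_-$. For $\theta<y\le1$, use the pair $(y,1)$. For $y>1$, use $V_+$ and $\theta\le1$. In particular,
$$m'\beta w(y)\ge u^{p-4}/\eta^2\ge1/\eta\qquad\text{for }y\in[y_-,\theta].\tag{11}$$

**Step 2: choice of $a$ and $b$.** Let $K=10^{10}M^3$ and $K'=K/(2M)$, and require $\eta_0\le1/K$. Put
$$a=\min\{y\ge0:\ m'\beta L(y)\ge K\}.$$
By (11), $a\le y_-$. Moreover,
$$m'w\ge\frac K{M\beta}\ \text{ on }[a,y_0],\qquad m'L(a)\bar H(y_0)\ge K'.\tag{12}$$

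If $m'L(y_0)\bar H(1)<K'$, choose $b\in[y_0,1)$ with $m'L(y_0)\bar H(b)=K'$. Otherwise choose $b\ge1$ with $m'L(1)\bar H(b)=K'$. In both cases $b\in J$, since $b\geq y_0$ and $\bar F(b)>0$.

Apply Lemma 1 on $[a,y_0]$, on $[y_0,b\wedge1]$ and, if $b\ge1$, on $[1,b]$. Each time $\Lambda\ge K'$. Lemma 2 then gives
$$\mathbf P(\Omega)\ge0.99-48/K'\ge0.98 .$$

Let $\Omega'$ be the event that no uncensored observation has $X_i\in B$ and $Z_i\le a$. It is certain if $a=0$. Otherwise $m'\beta L(a)=K$, and by (9) the expected number of such observations is at most $K\,\mathbb P_B(Y\le y_-)\le C\eta$. So $\mathbf P(\Omega')\ge0.99$ for small $\eta_0$.

**Step 3: the two tails.** Put $b_*=b\wedge(1/\Delta)$ and $\Phi^\circ=1_B\Phi\,1\{y\notin(y_-,b_*]\}$. We show that
$$\nu\Phi^\circ\le C\beta\eta,\qquad\mathbf E[1_\Omega\hat\nu\Phi^\circ]\le C\beta\eta.\tag{13}$$
By (9), the part $y\le y_-$ of $\nu\Phi^\circ$ is at most $C\beta\eta$. Once the first bound in (13) is known, Lemma 2 handles the part $y\le b$ of the second. It remains to treat $y>b_*$ for $\nu$, and $y>b$ for $\hat\nu$. By telescoping, the total $\hat\nu$-mass beyond $b$ is at most $Q(b)$, which is at most $100\bar F(b)$ on $\Omega$.

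*Case $b\le1/\Delta$.* Since $\Phi$ decreases, it suffices to show $\Phi(b)\bar F(b)\le C\beta\eta$. If $b<1$, then $\Phi(b)\le4$, and (11) gives
$$\bar F(b)\le\frac{MK'}{m'w(y_0)}\le C\beta\eta .$$
If $1\le b\le1/\Delta$, the bound on $V_+$ gives
$$\Phi(b)\bar F(b)\le\frac{MK'}{b\,m'w(b)}\le C\beta\Delta^2b\le C\beta\eta .$$

*Case $b>1/\Delta$.* Here $\Phi\le\eta$ beyond $b_*$, which settles the bound for $\nu$. Let $n^*$ be the number of uncensored observations with $X_i\in B$ and $Z_i>b$. On $\Omega$, their contribution to $\hat\nu\Phi^\circ$ is at most $100\,\eta\bar F(b)n^*$. Since $\mathbf En^*\le m'\beta\bar G(b)$ and $m'\bar H(b)\le MK'$, its expectation is at most $C\beta\eta$. This proves (13).

**Step 4: the central part.** Let $g^*$ and $f_2^*$ be $g$ and $f_2$ multiplied by $1\{y_-<y\le b_*\}$. By (8) and (13), for small $\eta_0$,
$$|\nu g^*|\le C\beta\eta,\qquad\nu f_2^*\ge\beta/(5M).\tag{14}$$
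We apply (7) to $f=g^*$ and to $f=f_2^*$. By (8) and (10), the first integral is at most $C\beta^2\eta^2$ for both.

In the second integral, $\Gamma=0$ beyond $b_*$. On $(y_0,b_*]$ we have $u\ge1/2$ and $|\Gamma|\le\Phi\min(\beta,\bar F)$. By (10), this range contributes at most
$$2^p\beta\eta^2\int_0^1\min(\beta/v,1)^2\,dv\le2^{p+1}\beta^2\eta^2 .$$

Since $\int_a^{y_0}\bar F^{-2}dF\le2/\beta$, the remaining range contributes at most
$$\frac2\beta\,\sup_{(a,y_0]}\frac{\Gamma^2}{m'w}.\tag{15}$$

- For $f_2^*$, we have $\Gamma\le\beta$. By (12), the quantity (15) is at most $2M\beta^2/K$.
- For $g^*$ on $(a,y_-]$, we have $\Gamma=\nu g^*$. By (12) and (14), $\Gamma^2/(m'w)\le C\beta^3\eta^2$.
- For $g^*$ on $(y_-,y_0]$, write $\Gamma(y)=\nu g^*-\nu(g^*;\,Y\le y)$. By (9) and (14), $|\Gamma|\le C\beta(\eta+u^{p-2})\le C\beta u^{p-2}$. By (10), $\Gamma^2/(m'w)\le C\beta^3\eta^2u^p\le C\beta^3\eta^2$.

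Altogether,
$$\mathbf E[1_\Omega(\hat\nu g^*-\nu g^*)^2]\le C\beta^2\eta^2,\qquad\mathbf E[1_\Omega(\hat\nu f_2^*-\nu f_2^*)^2]\le\Big(\frac{4\cdot10^5M}K+C\eta^2\Big)\beta^2 .$$

**Step 5: conclusion.** Combine these bounds with (13), (14) and Markov's inequality. For $C$ large and $\eta_0$ small, each of the events
$$\Omega\cap\{|\hat\nu g|>C\beta\eta\},\qquad\Omega\cap\{\hat\nu f_2<\beta/(10M)\}$$
has probability at most $0.01$. So with probability at least $0.95$, the event $\Omega\cap\Omega'$ holds and neither of them occurs.

In that case the $\hat\nu$-weights of the observations in $B$ are $Q(Z_B-)W_i$, and $Q(Z_B-)>0$ because $\hat\nu f_2>0$. Therefore $\tilde r_B=\theta\,\hat\nu f_1/\hat\nu f_2$, and
$$|\tilde r_B-\theta|=\theta\,|\hat\nu g|/\hat\nu f_2\le C\theta\eta=C\Delta.\qquad∎$$

**Lemma 4.** *With probability at least $0.9$,*
$$|\check r_B-r(x)|\le80M^2(r_+-r_-)+C\,\omega(1/(m\beta)).$$

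*Proof.* Let $\Delta=2\omega(1/(m\beta))$. The claim is trivial if $\Delta\ge1$, so assume $\Delta<1$. Then $V(\Delta)\le m\beta\Delta^2$. Given $n_B$, the observations in $B$ are independent with law $\mathbf P(\cdot\mid X\in B)$.

*Case $r_+>2r_-$ or $\Delta>\eta_0r_-$.* Then $r_+\le2(r_+-r_-)+2\Delta/\eta_0$. By (H5), each observation in $B$ has $\delta=1$ and $Z\le Mr_+$ with probability at least $1/M$. If $n_B\ge40M$, Chebyshev's inequality gives
$$\mathbf P(\hat y_B>Mr_+\mid n_B)\le4M/n_B\le0.1 .$$
If $n_B<40M$, then $\check r_B=0$. So with probability at least $0.9$, both $\check r_B$ and $r(x)$ lie in $[0,40M^2r_+]$. This proves the claim.

*Remaining case.* Lemma 3 applies. By (11), $\mathbf En_B\ge m'\beta w(y_0)/2\ge1/(2\eta_0)$. Decreasing $\eta_0$ if necessary, we get $n_B\ge40M$ with probability at least $0.99$.

Put $y=\theta/(40M)$. By (9),
$$\mathbf P(\delta=1,\ Z\le y\mid X\in B)\le\frac{L(y)\,\mathbb P_B(Y\le y)}{L(y)\bar G(y)\,\mathbb P_B(Y>y)}\le\frac{2M}{(40M)^2};$$
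the left side is zero if $L(y)=0$. By Markov's inequality, $\mathbf P(\hat y_B\le y\mid n_B)\le1/400$ when $n_B\ge1$.

So with probability at least $0.9$ we have $n_B\ge40M$, $\min(40M\hat y_B,1)\ge\theta$ and $|\tilde r_B-\theta|\le C\Delta$. Then $|\check r_B-\theta|\le C\Delta$. Finally, $|\theta-r(x)|\le r_+-r_-$. ∎

To finish, note that $r_+-r_-\le M(2h)^k$ and $m\beta\ge n\phi(h)/(2t)$. By Lemma 4 and (3), each block satisfies the error bound of Theorem 1 with probability at least $7/8$. By Hoeffding's inequality, fewer than $3t/8$ blocks fail, except with probability $e^{-t/8}$. Altering $t/8$ observations still leaves a strict majority of good blocks, so the median satisfies the bound. The almost sure statement follows from the Borel–Cantelli lemma. ∎

### Proof of Theorem 2

Balls of radius $h$ around $2h$-separated points are disjoint, so $N(2h)\le1/\phi(h)$. Every point of $\mathcal S$ is within $2h$ of the chosen separated set. Theorem 1, (H2) and a union bound give
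$$\mathbf P\left(\|\hat r_{h,t}-r\|>Ah^k+C\omega\Big(\frac t{n\phi(h)}\Big)\right)\le\min\{N(2h),n\}\,e^{-t/8}.\tag{16}$$
Indeed, if $N(2h)>n$, then $n\phi(h)<1$, the value of $\omega$ is $1$, and the event is empty. For $t=t_n$ the right side is at most $n^{-3}$. With (3), this proves (a).

For (b), write $\omega_j=\omega(t_n/(n\phi(h_j)))$. With probability at least $1-2n^{-2}$, the error bound in (16) holds for all of $h_0,\dots,h_n$. We work on this event.

Let $j$ be the largest index with $C\omega_j\le Ah_j^k$, or $j=0$ if there is none. By monotonicity, $r(x)\in I_i(x)$ for all $i\le j$ and $x\in\mathcal S$; this is automatic for $i=0$. Hence $\hat\jmath\ge j$ and $I_{\hat\jmath}(x)$ meets $I_j(x)$. It follows that $\|\hat r_n-r\|\le6Ah_j^k$.

For large $n$ we have $2\Delta_n^*\le1$, and also $j<n$ because $\omega_n\ge n^{-1/2}$. If $h_{j+1}^k\le2\Delta_n^*$, we are done. Otherwise the definition of $\Delta_n^*$ gives $\omega(\log n/(n\phi(h_{j+1})))\le2\Delta_n^*$. By (3), $Ah_{j+1}^k<C\omega_{j+1}\le12C\Delta_n^*$. This proves (b). ∎

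### Proof of Theorem 3

Constants may now depend on all the fixed ingredients, but not on $n$.

**Upper bound.** Take $h^k=2\Delta_n$ and $t=\lceil8\log(10N(2h))\rceil\le C\psi(h)$. By (4), $\psi(h)\le4n\Delta_n^2=o(n)$, so $t\le n$ for large $n$. Also $\omega(\psi(h)/(n\phi(h)))\le2\Delta_n$. Now (16) and (3) give $\mathcal R_n\le C\Delta_n$.

**Lower bound.** Put $\Delta=\Delta_n/2$ and $h=\Delta^{1/k}$. By (4),
$$n\phi(h)\Delta^2<V(\Delta)\psi(h).\tag{17}$$

*Step 1: a nearly extremal lifetime.* We can choose one of the following configurations with $\gamma\ge\Delta$ and $\gamma^2/\iota\ge cV(\Delta)$.

| | Parameters | $\gamma$ | $\iota$ | $\pi$ | $(\zeta_0,\zeta_+,\zeta_-)$ |
|---|---|---|---|---|---|
| (i) | $0<s,u\le1$, $[su/4,1]\subset J$ | $su^{p-2}$ | $u^pw(su)$ | $u^p/2$ | $(1,\,u,\,u/2)$ |
| (ii) | $s=1$, $y\ge1$, $\sup J=\infty$ | $1/y$ | $w(y)$ | $1/2$ | $(1/2,\,2y,\,4y)$ |

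To see this, take a near-maximizer in (2). If $\inf J>0$, then $V_-$ is bounded. If $\sup J<\infty$, then $V_+$ is bounded. When the maximum comes from such a bounded term, use (i) with $s=u=1$ instead.

For $0\le\tau\le1/2$, draw a label $0$, $+$ or $-$ with probabilities $1-\pi$, $\pi(1+\tau)/2$ and $\pi(1-\tau)/2$. Let $\zeta$ be the corresponding value in the table. Put $a_\ell=\mathbb E\zeta^{-\ell}$ and $\rho(\tau)=a_1/a_2$. In case (i),
$$a_1=1-\pi+\frac{\pi(3-\tau)}{2u},\qquad a_2=1-\pi+\frac{\pi(5-3\tau)}{2u^2},\qquad\rho'=\frac{u^{p-2}(3\rho-u)}{4a_2}.$$
In case (ii),
$$a_1=1+\frac{3+\tau}{16y},\qquad a_2=2+\frac{5+3\tau}{64y^2},\qquad\rho'=\frac{1-3\rho/(4y)}{16ya_2},$$
and $\rho\le2/3$. In both cases $a_1\ge1$ and $1\le a_2\le9/4$, and we obtain
$$4/9\le\rho\le1,\qquad\gamma/72\le s\rho'\le\gamma.\tag{18}$$

*Step 2: the hypotheses.* By (H6), choose $d_0\in(0,1]$ such that $\mathbb P(X\in B(x,d_0))\le1/2$ for all $x\in\mathcal S$. Cover $\mathcal S$ by $N(d_0/4)$ balls of radius $d_0/4$ centred in $\mathcal S$. One of them, with centre $x_0$, contains $h$-separated points $x_1,\dots,x_{N'}$ of $\mathcal S$ with $N'\ge N(h)/N(d_0/4)$. Thus $\log(N'+1)\ge c\psi(h)$.

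For a small constant $c_1\in(0,1/2]$, define
$$\sigma(x)=\min\big\{1,\ s+(2d(x,x_0)/d_0-1)_+^k\big\},\qquad\tau_0=0,\qquad\tau_j(x)=\frac{c_1}\gamma\big(h^k-d(x,x_j)^k\big)_+ .$$
Then $\tau_j\le c_1\Delta/\gamma\le1/2$. For large $n$ we have $h\le d_0/4$, so $\sigma=s$ wherever $\tau_j\ne0$.

Under hypothesis $j$, given $X=x$, let $Y=\sigma(x)\varepsilon\zeta$. Here $\zeta$ has parameter $\tau_j(x)$, and $\varepsilon$ is independent and uniform on $[1/2,1]$. Since $\mathbb E\varepsilon^{-1}/\mathbb E\varepsilon^{-2}=\log2$, the regression operator is
$$r^{(j)}=(\log2)\,\sigma\rho(\tau_j)=(\log2)\big[\sigma\rho(0)+s\{\rho(\tau_j)-\rho(0)\}\big].$$

These laws belong to $\mathcal P$ once $M$ exceeds a constant that does not depend on $n$:

- **(H2).** By (18), $\sigma/4\le r^{(j)}\le\sigma$, and $r^{(j)}$ is $k$-Hölder with constant at most $(2/d_0)^k+1$.
- **(H3).** We have $r^{(j)}/Y\le2/\zeta$ and $\mathbb E\zeta^{-p}\le1+2^p$. On label $0$, which has probability at least $1/2$, we have $r^{(j)}/Y\ge1/4$.
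- **(H5).** In case (i), $Z\le4r^{(j)}$ and $\mathbf P(\delta=1\mid X=x)\ge\bar G(1)$. In case (ii), label $0$ contributes at least $L(1/4)\bar G(1/2)/2$ to the probability in (H5).

By (18), $\|r^{(i)}-r^{(j)}\|\ge c_2\Delta$ for $i\ne j$, where $c_2=c_1(\log2)/72$. Outside $B(x_0,d_0)$ we have $\sigma=1$. Hence $\mathbb P(Y\ge1/2)\ge1/4$ and $\alpha\ge w(1/2)/4$.

*Step 3: information.* Let $\mathbf P_j$ be the law of one observation under hypothesis $j$. We bound its divergence from $\mathbf P_0$ by revealing additional variables.

In case (i), reveal $X$, $T$, $S$, $\varepsilon$ and the label. Before truncation the likelihood ratio is $1+\xi$, where $\xi=\pm\tau_j(X)$ on the labels $\pm$ and $\xi=0$ otherwise. If $\xi\ne0$ and $T\le Z$, then $T\le su$.

In case (ii), reveal the same variables, but merge the labels $+$ and $-$ when $S<y$. Since $Y\ge y$ on these labels, the observation and the event $\{T\le Z\}$ are still determined. The likelihood ratio is $1+\xi$, with $\xi=\pm\tau_j(X)1\{S\ge y\}$ on the labels $\pm$ and $\xi=0$ otherwise.

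We have $L(su)\le w(su)/\bar G(1)$ and $\bar G(y)\le w(y)/L(1)$. So in both cases
$$\mathbb E_0[\xi^2;\,T\le Z]\le C\phi(h)(c_1\Delta/\gamma)^2\iota\le Cc_1^2\phi(h)\Delta^2/V(\Delta).$$
After conditioning on $T\le Z$, the likelihood ratio is $(1+\xi)/(1+\mathbf E_0\xi)$, with $|\xi|\le1/2$. Its chi-square divergence is at most $4\mathbf E_0\xi^2$. By data processing, the lower bound on $\alpha$ and (17),
$$\mathrm{KL}(\mathbf P_j^{\otimes n},\mathbf P_0^{\otimes n})\le4n\,\mathbf E_0\xi^2\le Cc_1^2\psi(h)\le\tfrac12\log(N'+1)$$
for $c_1$ small enough.

*Step 4: testing.* We use Birgé's inequality (Massart, 2007, Corollary 2.18). For probability measures $P_0,\dots,P_{N'}$ and disjoint events $E_0,\dots,E_{N'}$, it states that
$$\min_jP_j(E_j)\le\max\left\{\frac{2e}{2e+1},\ \frac{\sum_{j\ge1}\mathrm{KL}(P_j,P_0)}{N'\log(N'+1)}\right\}.$$
For any estimator $\hat r$, the events $E_j=\{\|\hat r-r^{(j)}\|<c_2\Delta/2\}$ are disjoint. So under some hypothesis the error is at least $c_2\Delta/2$ with probability at least $1/(2e+1)>1/10$. Hence $\mathcal R_n\ge c_2\Delta_n/4$. ∎

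### Proofs of the results of Section 6

**Corollary 1.** Take $p=4$. Since $Y\le1$, we have $r_1\ge1$, $r_2\le C$ and $1/C\le r\le1$. This gives (H2) and (H3), because $r^2r_2=r_1^2/r_2$. Assumption (H4) is immediate. Assumption (H5) holds because $Z\le1\le Cr$ and $\mathbf P(\delta=1\mid X=x)\ge\bar G(1)$. Finally $V\le1/\inf_Jw$, so $\omega(v)\le C\sqrt v$. Apply Theorem 2(a). ∎

**Corollary 2.** The quantity maximized in $V_-$ is of order $s^{2-\lambda}u^{p-4-\lambda}$. In the coordinates $(\log s,\log u)$, the logarithm of this expression is linear and the domain is a triangle. The vertices correspond to $(s,u)=(1,1)$, $(\Delta,1)$ and $(1,\Delta^{1/(p-2)})$. The values there are
$$1,\qquad\Delta^{2-\lambda},\qquad\Delta^{2-(p+\lambda)/(p-2)}.$$
Also $V_+(\Delta)\asymp\max(1,\Delta^{2-\mu})$. Hence $V(\Delta)\asymp\Delta^{2-\kappa}$.

If $N(h)\ge h^{-c}$, the bound $N(2h)\le1/\phi(h)$ gives $\psi(h)\asymp\log(1/h)$ for small $h$. For a single point, $\psi=1$. Solving (4) and its analogue for $\Delta_n^*$ gives the stated rates. ∎

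**Proposition 1.** Let $q\ge\lambda$ and condition on $X=x$. By (5),
$$\mathbb P(T\le Z\mid x)\le C\,\mathbb E[(Y\wedge1)^\lambda\mid x]\le Cr(x)^\lambda .$$
The variable $\xi=r(x)/Y$ satisfies $\mathbb E\xi=\mathbb E\xi^2\in[1/M,1]$. Each of the events $\{\xi<1/(4M)\}$ and $\{\xi>4M\}$ contributes at most $1/(4M)$ to $\mathbb E\xi$. So $1/(4M)\le\xi\le4M$ with probability at least $1/(8M^2)$. On that event,
$$w(Y)\ge L(r(x)/(4M))\,\bar G(4M)\ge c\,r(x)^\lambda .$$
Thus (H5) holds with a larger constant, and the upper bound applies. The laws used in the lower bound satisfy $Y\wedge1\le4r(X)$, and hence (5).

Now let $q<\lambda$. Take $Y=\varepsilon\zeta$ independent of $X$, with $\varepsilon$ uniform on $[1/2,1]$. Independently of $\varepsilon$, let $\zeta=1$ with probability $s^q\le1/2$ and $\zeta=s$ otherwise. Then $r$ is a constant in $[s\log2,\,2s]$, and (H2), (H3) and (5) hold uniformly in $s$. Among sampled individuals,
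$$\mathbf P(\zeta=s)\le\frac{L(s)}{s^qw(1/2)}\longrightarrow0\qquad(s\to0).$$
For fixed $n$, the law of the sample therefore converges in total variation to its law under $Y=\varepsilon$. That model belongs to the class and has $r=\log2$, whereas $r\to0$ along the sequence. Hence $\mathcal R_n\ge(\log2)/2>1/3$. ∎
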